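# The Cost of Categorical Bundling Beyond Partitional Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Zhong show that selling each category of goods as a bundle maximizes worst-case revenue when the seller's dispersion data refer to disjoint categories. We ask how much of the optimal guarantee categorical bundling retains when the data link the categories. There is one additive buyer with nonnegative values for $n$ goods, and the item means are known. If the seller has a semidefinite upper bound on the covariance matrix, the largest ratio between the optimal guarantee and the best guarantee from categorical bundling is $\Theta(n\log n)$. If she knows the covariance matrix exactly, it is $2^{\Theta(n)}$. With exact, general convex moments of two goods and of their sum, it is unbounded. Pure bundling achieves the upper bounds. The lower bounds use extremely dispersed values and apply to every mechanism whose payment is nondecreasing in the buyer's values.

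## 1 Introduction

How much can a seller lose by selling her goods category by category? Che and Zhong (2025) identify a setting in which she loses nothing. The goods are partitioned into categories, and the seller knows the item means and one convex moment, such as the variance, of each category's total value. Their Theorem 1 shows that she maximizes her worst-case revenue by selling each category as a bundle at a random price.

Their seller has no data on how different categories move together. Yet a seller who can estimate variances can often estimate covariances as well. One would not expect categorical bundling to remain exactly optimal in that case. The question is whether some choice of categories still secures a fixed fraction of the optimal guarantee.

We show that it does not, and we determine how fast the fraction can vanish. The table reports the largest ratio between the optimal guarantee and the best guarantee from categorical bundling. The seller may choose the partition after seeing her data.

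| Knowledge in addition to item means | Largest ratio |
|---|---|
| One convex moment for each cell of a partition | $1$ (Che and Zhong) |
| Semidefinite upper bound on the covariance matrix | $\Theta(n\log n)$ (Theorem 1) |
| Exact covariance matrix | $2^{\Theta(n)}$ (Theorem 2) |
| Exact convex moments of $v_1$, $v_2$ and $v_1+v_2$, with $n=2$ | unbounded (Theorem 3) |

Our first main result is tight up to a constant. Under a covariance bound, the loss from categorical bundling can grow faster than the number of goods. The better mechanism in our example repeatedly adds goods to a lottery and then withdraws them as the price rises. Conversely, the grand bundle always secures an $\Omega(1/(n\log n))$ fraction of the optimum. In the worst case, the freedom to choose categories improves on it by only a constant factor.

Our second main result shows that knowing the covariance matrix is very different from bounding it. Exact knowledge amounts to the model of Che and Zhong with quadratic moments and with all singletons and pairs as categories. The loss can then be exponential in $n$, although it never exceeds $3(2^n-1)$. An extension shows that this finiteness depends on the moments being quadratic. With the general moment functions that Che and Zhong allow, adding a single category to a partition of two goods makes the loss unbounded.

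The paper connects two literatures. The first studies max-min selling. Carrasco et al. (2018) treat one good under moment conditions. Carroll (2017), Deb and Roesler (2024), and Che and Zhong (2025) find ambiguity sets for which separate sales or bundling are exactly optimal. Giannakopoulos, Poças and Tsigonias-Dimitriadis (2019) use item means and variances, and measure performance against a seller who knows the distribution. Van Eck, Kleer and van Leeuwaarden (2025) study robust bundling of independent goods. Our benchmark is the max-min optimum with the same data. We know of no earlier tight bound against this benchmark under covariance information.

The second literature compares simple and optimal mechanisms for a known distribution. Briest et al. (2015) and Hart and Nisan (2019) show that correlation can make the gap infinite, and Psomas, Schvartzman and Weinberg (2022) characterize the distributions responsible. Those lower bounds do not transfer directly, since our mechanisms must perform well under every distribution with the given moments. Indeed, second moments alone never produce an infinite gap.

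Several techniques have earlier sources. Menus ordered along a path, with exponentially growing prices, appear in Du (2018) and Brooks and Du (2024). Our lower bounds adapt a device for small extended formulations from Shitov (2014) and Kwan, Sauermann and Zhao (2022), and the encoding of discrete choices in second moments from Burer (2009). The $O(n\log n)$ bound combines a volume argument, akin to the potential argument of Dani, Hayes and Kakade (2008), with a counting argument in the style of Shoup and Smolensky (1997).

Section 2 sets out the model. Sections 3 and 4 treat bounded and exact covariances, and Section 5 treats general convex moments. Section 6 concludes. All proofs are in the Appendix.

## 2 Model

A seller has $n\ge2$ goods and faces one buyer with additive values $v\in\mathbb R^n_+$. Write $|v|=\sum_i v_i$, and let $\mathbf 1$ be the all-ones vector. The seller knows only that the distribution $F$ of $v$ belongs to an ambiguity set $\mathcal F$.

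**Moment conditions:** A *second-moment set* is a nonempty set
$$\mathcal F=\{F\in\Delta(\mathbb R^n_+):(\mathbb E_F[v],\mathbb E_F[vv^\top])\in\Omega\},$$
where $\Omega$ is convex and bounded. For a distribution $G$ with finite second moments, the leading examples are
$$\mathcal F^{=}(G)=\{F:\mathbb E_F[v]=\mathbb E_G[v],\ \mathrm{Cov}_F=\mathrm{Cov}_G\},$$
$$\mathcal F^{\le}(G)=\{F:\mathbb E_F[v]=\mathbb E_G[v],\ \mathrm{Cov}_F\preceq\mathrm{Cov}_G\}.$$
Here $\preceq$ is the semidefinite order. A second-moment set is *one-sided* if $\mathcal F^{\le}(F)\subset\mathcal F$ for every $F\in\mathcal F$.

**Feasible mechanisms:** A mechanism $M=(q,t)$ consists of Borel maps $q:\mathbb R^n_+\to[0,1]^n$ and $t:\mathbb R^n_+\to\mathbb R_+$ such that
$$u(v):=v\cdot q(v)-t(v)\ \ge\ \max\{0,\ v\cdot q(v')-t(v')\}\qquad\text{for all }v,v'.$$
Its revenue is $R(M,F)=\mathbb E_F[t(v)]$. We sometimes describe a mechanism by its menu of allocations and prices.

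*Categorical bundling* chooses a partition $\mathcal K$ of the goods and runs a single-good mechanism on each total $\sum_{i\in K}v_i$, $K\in\mathcal K$. *Pure bundling* uses the coarsest partition. A mechanism is *monotone* if $t(v)\le t(v')$ whenever $v\le v'$. Categorical bundling is monotone, even if the partition is drawn at random.

**Revenue guarantees:** The optimal guarantee is
$$R^*=\sup_M\inf_{F\in\mathcal F}R(M,F).$$
Restricting the supremum to pure bundling, categorical bundling, and monotone mechanisms gives, respectively,
$$R^{\rm bun}\le R^{\rm cat}\le R^{\rm mon}\le R^*.$$
We bound $R^*/R^{\rm bun}$ from above and $R^*/R^{\rm mon}$ from below. Both kinds of bound therefore apply to $R^*/R^{\rm cat}$.

### 2.1 Discussion of the model

Take the model of Che and Zhong with quadratic moment functions, and let the categories be any family that covers the goods. The resulting ambiguity set is a second-moment set. It is one-sided if the category moments are restricted only from above. It equals $\mathcal F^=(G)$ if the categories are all singletons and pairs and the moments are exactly those of $G$.

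Semidefinite bounds are common in distributionally robust optimization (Delage and Ye, 2010). They cap the variance of every linear combination of values, including combinations with negative weights. The example in Theorem 1 uses such combinations.

## 3 Bounded Covariances

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $n\ge2$.*

1. *For every one-sided second-moment set, $R^*\le C\,n\log n\cdot R^{\rm bun}$.*
2. *There is a distribution $G$ with bounded support such that, for $\mathcal F^{\le}(G)$, we have $R^*\ge c\,n\log n\cdot R^{\rm mon}>0$.*

*Proof.* See Appendices A.2 and A.3. ∎

Both parts rest on the same object. An *upgrade sequence* consists of allocations $q_0,\dots,q_J\in[0,1]^n$ and tastes $x_1,\dots,x_J\in\mathbb R^n_+$, with $|x_j|=1$, whose upgrades $d_j=q_j-q_{j-1}$ satisfy
$$d_k\cdot x_j\ge0\qquad\text{whenever }k\le j.$$
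Its *gain* is $\sum_j d_j\cdot x_j$. Think of $x_j$ as the taste of a class of buyers, with later classes much richer and much rarer. Class $j$ accepts all earlier upgrades and pays mainly for the $j$th. A seller of the grand bundle has only one unit of allocation to divide among the classes, so her gain is at most one.

**How can the gain exceed $n$?** Consider a main good and $m$ add-ons, and suppose each class values the main good and one add-on. The seller supplies the add-ons one at a time and charges a new class for each. She then withdraws all of them and compensates with a little of the main good. She has charged for $m$ add-ons, but the compensation need cover only one, since no buyer cares about the others.

Repeating this cycle with $m$ main goods yields a gain of order $m^2$ from $2m$ goods, in $2^{O(m)}$ steps. With $m$ of order $\log n$, about $n/m$ copies give a gain of order $n\log n$.

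**How can a covariance bound support this mechanism?** We introduce auxiliary goods that are nearly worthless and are never sold. A zero variance imposes a linear identity on values. Since values are nonnegative, an identity involving an auxiliary good imposes an inequality on the other goods. One auxiliary good per step would be too many. But the copies operate at widely separated scales, which allows them to share auxiliary goods, and $O(n)$ of these suffice.

**Why is the loss not larger?** Any guarantee under a covariance bound is certified, up to an arbitrarily small error, by a concave quadratic function below the payment rule. From this function we extract an upgrade sequence with one step for each scale that matters for revenue. A quadratic has only $O(n^2)$ coefficients, and we show that it can single out only polynomially many such scales. Finally, an upgrade sequence with $J$ steps has gain at most $2n\ln(J+1)$.

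The example does not depend on the covariance bound being singular.

**Corollary 1.** *Part 2 of Theorem 1 remains true, with $c/2$ in place of $c$, if the bound $\mathrm{Cov}_G$ is replaced by $\mathrm{Cov}_G+\varepsilon\,\mathrm{Id}$ for sufficiently small $\varepsilon>0$.*

*Proof.* See the end of Appendix A.3. ∎

## 4 Exact Covariances

A covariance bound allows nature to replace several types by their average. Exact knowledge removes this option, which can be worth a great deal to the seller.

**Theorem 2.**

1. *For every second-moment set, $R^*\le3(2^n-1)\,R^{\rm bun}$.*
2. *For every $n\ge4$ there is a finitely supported $G$ such that, for $\mathcal F^{=}(G)$,*
$$R^*\ \ge\ \frac{2^{\lfloor n/4\rfloor}}{2n}\,R^{\rm mon}>0 .$$
*A deterministic menu of overlapping bundles achieves this lower bound.*

*Proof.* See Appendix A.4. ∎

The lower bound uses the fact that $\mathbb E[v_iv_j]=0$ prevents any buyer from valuing both goods $i$ and $j$. Together with linear identities, such exclusions confine the buyer to $2^{\lfloor n/4\rfloor}$ types. Each type wants a different bundle and has a different order of magnitude of willingness to pay. A menu of bundles collects revenue from all of these magnitudes at once.

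For the upper bound, we show that nature can match any feasible second moments with a mixture of distributions, each concentrated on at most $2^n-1$ lines. This can be done without changing the distribution of $|v|$. The types on one line yield at most three times the revenue from pure bundling.

## 5 General Convex Moments

Che and Zhong allow any *convex moment function*, meaning a twice-differentiable $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi''$ bounded below by a positive constant. At this level of generality, no approximate version of their theorem extends even to nested categories.

**Theorem 3.** *Let $n=2$. For every integer $m\ge1$ there are convex moment functions $\phi_1,\phi_2,\phi_{12}$ and a finitely supported $G$ with the following property. If $\mathcal F$ consists of all distributions that agree with $G$ on the expectations of*
$$v_1,\quad v_2,\quad \phi_1(v_1),\quad \phi_2(v_2),\quad \phi_{12}(v_1+v_2),$$
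*then $R^*\ge3m/8$ and $R^{\rm mon}\le2$.*

*Proof.* See Appendix A.5. ∎

With only $\phi_1$ and $\phi_2$, separate sales would be exactly optimal. With only $\phi_{12}$, pure bundling would be. Taken together, the three conditions can confine the buyer to any prescribed finite set of types that is strictly increasing in both coordinates. We apply this observation to a version of the two-good example of Hart and Nisan (2019).

## 6 Concluding Remarks

The partition assumption of Che and Zhong cannot be dropped at the price of a constant factor. Once moment conditions link the categories, approximate optimality can require a payment that falls when the buyer's values rise. Hart and Reny (2015) observed this nonmonotonicity for known distributions. Here it arises from the first two moments.

Our examples have enormous variances, and this is unavoidable. Suppose that $\mathbb E|v|=\mu>0$ and $\mathbb E|v|^2\le\sigma$ throughout a second-moment set. If the best bundle price earns $\beta$ under some member, integrating the tail of $|v|$ up to $\sigma/\beta$ gives $\mu\le\beta(2+\ln(\sigma/\beta^2))$. Since $R^*\le\mu$, Lemma A.2 below yields $R^*/R^{\rm bun}=O(1+\ln(\sigma/\mu^2))$.

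We leave two questions open. The first is the base of the exponential in Theorem 2, which our bounds place between $2^{1/4}$ and $2$. The second is the order of $R^*/R^{\rm cat}$ when the seller has only means and upper bounds on the variances of overlapping category totals. The upper bound of Theorem 1 covers that case, but its example does not.

## A Appendix: Proofs

### A.1 Preliminary lemmas

We use the standard fact that a single-good mechanism earns at most $\sup_p p\Pr(X\ge p)$ from a buyer with random value $X\ge0$ (Myerson, 1981). Let
$$B(F)=\sup_{p\ge0}\,p\,F(|v|\ge p).$$
The first lemma is the usual domination argument for monotone mechanisms; see Ben-Moshe, Hart and Nisan (2022).

**Lemma A.1.** *Suppose that $v\le Xw$ almost surely under $G$, where $w\in\mathbb R^n_+\setminus\{0\}$ is fixed and $p\Pr(X\ge p)\le1$ for all $p$. Then $R(M,G)\le|w|$ for every monotone $M$.*

*Proof.* We have $t(v)\le t(Xw)$. The map $s\mapsto(w\cdot q(sw)/|w|,\ t(sw)/|w|)$ is a single-good mechanism, so $\mathbb E[t(Xw)]\le|w|$. ∎

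**Lemma A.2.** *For every second-moment set, $R^{\rm bun}\ge\inf_{F\in\mathcal F}B(F)$.*

*Proof.* Call the infimum $\beta$ and fix $\eta>0$. Second moments are bounded on $\mathcal F$, so all sufficiently high prices earn less than $\eta$, uniformly on $\mathcal F$. Rounding a price down to a multiple of $\eta$ loses at most $\eta$. Hence there is a finite grid of prices such that, for each $F\in\mathcal F$, some grid price earns at least $\beta-\eta$.

As $F$ varies, the vectors of revenues at the grid prices form a convex set. This set misses the open orthant in which every coordinate is below $\beta-\eta$. A separating hyperplane gives a random price that earns at least $\beta-\eta$ on all of $\mathcal F$. ∎

### A.2 Proof of Theorem 1, Part 1

**Lemma A.3.** *An upgrade sequence with $J$ steps has gain at most $2n\ln(J+1)$.*

*Proof.* Put $\gamma_j=d_j\cdot x_j\in[0,1]$. Let $Z_0=[-1,1]^n$ and $Z_j=Z_{j-1}+[-d_j,d_j]$. Since $d_k\cdot x_j\ge0$ for $k<j$,
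$$\max_{y\in Z_{j-1}}|y\cdot x_j|=1+(q_{j-1}-q_0)\cdot x_j\le2-\gamma_j .$$
If $\gamma_j>0$, every chord of $Z_{j-1}$ parallel to $d_j$ therefore has length at most $2(2-\gamma_j)/\gamma_j$, in units of $d_j$. Passing to $Z_j$ lengthens each chord by $2$. By Fubini's theorem,
$$\frac{\operatorname{vol}Z_j}{\operatorname{vol}Z_{j-1}}\ge1+\frac{\gamma_j}{2-\gamma_j}\ge e^{\gamma_j/2}.$$
This also holds when $\gamma_j=0$. Multiply over $j$ and use $Z_J\subset(J+1)Z_0$. ∎

**Lemma A.4.** *Let $\omega\in\mathbb R^D$ and $r=D+2$. For $i=1,\dots,r$, let $\xi_i=p_i(\omega)/\tilde p_i(\omega)$, where $\tilde p_i(\omega)\ne0$. Suppose each $p_i,\tilde p_i$ is an integer polynomial of degree at most $d\ge1$ whose coefficients have absolute values summing to at most $W$. If $\xi_1\ge2$ and $\xi_{i+1}\ge\xi_i^{\Lambda}$ for all $i<r$, where $\Lambda\ge2$ is an integer, then*
$$\Lambda\le r(rd)^D\log_2(6W).$$

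*Proof.* Order the monomials $\prod_i\xi_i^{e_i}$, $0\le e_i<\Lambda$, by the integer $\sum_ie_i\Lambda^{i-1}$. The ratio of two consecutive monomials has the form $\xi_i/\prod_{l<i}\xi_l^{\Lambda-1}$, which is at least $\xi_1\ge2$. Hence the $2^{\Lambda^r}$ subset sums of these monomials are distinct.

After multiplication by $\prod_i\tilde p_i(\omega)^{\Lambda-1}$, each subset sum is the value at $\omega$ of an integer polynomial of degree less than $rd\Lambda$. Such a polynomial has at most $(rd\Lambda)^D$ coefficients. Each has absolute value at most $\Lambda^rW^{r\Lambda}\le(2W)^{r\Lambda}$, and so takes one of at most $(6W)^{r\Lambda}$ values. Distinct sums require distinct polynomials. Taking logarithms,
$$\Lambda^{D+2}\le(rd\Lambda)^D\cdot r\Lambda\log_2(6W).\qquad∎$$

**Proposition A.1.** *Let $(q,t)$ be a mechanism. Let $\psi(v)=b_0+b\cdot v-v^\top Av$, with $b_0<0$ and $A$ symmetric positive definite, satisfy $\psi\le t$ on $\mathbb R^n_+$. Then $\mathbb E_F[\psi]\le C\,n\log n\cdot B(F)$ for every $F$ with finite second moments, where $C$ is an absolute constant.*

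*Proof.* We may assume that $\psi$ is positive somewhere on $\mathbb R^n_+$. Let $v^0$ minimize $|v|$ over $\{v\ge0:\psi(v)\ge0\}$, and put $s=|v^0|>0$. Set $\tau_0=0$, and for $k\ge1$ define
$$\tau_k=4^ks,\qquad C_k=\{v\ge0:\psi(v)\ge\tau_k\},\qquad h_k=\max_{v\in C_k}\frac{\psi(v)}{|v|},$$
with $h_k=0$ if $C_k$ is empty. The sets $C_k$ are compact, convex, decreasing, and eventually empty.

**Step 1: Reduction to $\sum_kh_k$.** The inequality $\psi(v)\ge0$ implies $|v|\ge s$, and $v\in C_k$ implies $|v|\ge\tau_k/h_k$. Therefore
$$\mathbb E_F[\psi]\le\tau_1F(\psi\ge0)+\sum_{k\ge1}\tau_{k+1}F(C_k)\le4B(F)\Big(1+\sum_{k\ge1}h_k\Big).\tag{1}$$

**Step 2: A path of allocations.** We construct $q_0=0$ and, whenever $C_k\neq\emptyset$, an allocation $q_k\in[0,1]^n$ such that
$$(q_k-q_{k-1})\cdot v\ge\psi(v)/2\qquad\text{for all }v\in C_k.\tag{2}$$

Let $\mathcal C$ be the closed convex hull of $(0,0)$ and all outcomes $(q(v),t(v))$. Every type weakly prefers its own outcome to every point of $\mathcal C$. Suppose inductively that $(q_{k-1},\tau_{k-1})\in\mathcal C$, and let $Q_k=\{a:(a,\tau_k)\in\mathcal C\}$.

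Each $v\in C_k$ pays $t(v)\ge\tau_k$. So the segment from $(q_{k-1},\tau_{k-1})$ to $(q(v),t(v))$ contains a point with price $\tau_k$, and $v$ weakly prefers that point to $(q_{k-1},\tau_{k-1})$. Thus
$$\min_{v\in C_k}\max_{a\in Q_k}\ v\cdot(a-q_{k-1})\ge\tau_k-\tau_{k-1}\ge\tfrac34\tau_k .$$
Both sets are nonempty, compact and convex. The minimax theorem gives a single $q_k\in Q_k$ with $v\cdot(q_k-q_{k-1})\ge\frac34\tau_k$ throughout $C_k$.

Now fix $v\in C_k$ and let $\theta=\tau_k/\psi(v)$. By concavity, $\theta v+(1-\theta)v^0\in C_k$. Hence
$$\theta\,(q_k-q_{k-1})\cdot v\ge\tfrac34\tau_k-s\ge\tfrac12\tau_k,$$
which is (2).

**Step 3: Critical scales.** Call $k\in\{1,2,4,8,\dots\}$ *critical* if $h_{2k}<\frac23h_k$. Let $k_1<\dots<k_J$ be the critical indices, and put $k_0=0$. If a power of two $k$ is not critical, then $2k\,h_{2k}\ge\frac43\,k\,h_k$. Since $h_k$ is nonincreasing and eventually zero,
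$$\sum_{k\ge1}h_k\le\sum_{k=1,2,4,\dots}k\,h_k\le4\sum_{j=1}^Jk_jh_{k_j}.$$

Let $x_j=v/|v|$ for a point $v$ attaining $h_{k_j}$. By (2) and nestedness, the allocations $q_{k_j}$ and tastes $x_j$ form an upgrade sequence. Its $j$th step gains at least $(k_j-k_{j-1})h_{k_j}/2\ge k_jh_{k_j}/4$. Lemma A.3 gives
$$\sum_{k\ge1}h_k\le32\,n\ln(J+1).\tag{3}$$

**Step 4: Each critical scale is the size of a rational function of the coefficients.** For $S\subset\{1,\dots,n\}$, let $A_S$ and $b_S$ be the corresponding principal submatrix and subvector. Define
$$\alpha_S=b_0+\tfrac14b_S^\top A_S^{-1}b_S,\qquad\beta_S=\tfrac14\mathbf 1^\top A_S^{-1}\mathbf 1\ge0,$$
with $\alpha_\emptyset=b_0$ and $\beta_\emptyset=0$. We claim that for every critical $k\ge2$ there is a nonempty $S$ with
$$2^k\le\alpha_S/s\le2^{8k}.\tag{4}$$

For $\lambda>0$, let $v(\lambda)$ be the unique maximizer of $\psi(v)-\lambda|v|$ over $\mathbb R^n_+$. It is continuous in $\lambda$. If its support is $S$, then $v(\lambda)_S=\frac12A_S^{-1}(b_S-\lambda\mathbf 1)$, and so
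$$\pi(\lambda):=\psi(v(\lambda))=\alpha_S-\beta_S\lambda^2 .$$
Two distinct functions of this form agree at no more than one positive $\lambda$. Thus $\pi$ consists of finitely many such pieces.

Consider $\lambda\in[\frac23h_k,\frac34h_k]$. Comparing $v(\lambda)$ with a point attaining $h_k$ gives
$$\pi(\lambda)-\lambda|v(\lambda)|\ge\tau_k/4>0 .$$
In particular $\pi(\lambda)/|v(\lambda)|>\lambda>h_{2k}$, so $v(\lambda)\notin C_{2k}$. Throughout this interval, therefore,
$$4^{k-1}s\le\pi(\lambda)<4^{2k}s .$$
Across the interval, $\ln\pi$ falls by at most $(k+1)\ln4$, while $\ln\lambda$ rises by $\ln(9/8)$. Hence at some interior point of some piece,
$$\frac{2(\alpha_S-\pi)}{\pi}=-\frac{d\ln\pi}{d\ln\lambda}\le12(k+1).$$
At that point $\pi\le\alpha_S\le(6k+7)\pi\le16^k\pi$. This proves (4), and $S\ne\emptyset$ because $\alpha_S>0$.

**Step 5: There are few critical scales.** We have
$$\frac{\alpha_S}{s}=\frac{4b_0\det A_S+b_S^\top\operatorname{adj}(A_S)\,b_S}{4s\det A_S}.$$
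Both numerator and denominator are integer polynomials in the $D=n^2+n+2$ numbers $\omega=(A,b,b_0,s)$. They satisfy the hypotheses of Lemma A.4 with $d=n+1$ and $W=4(n+1)!$. Choose an integer $a=O(n^2\log n)$ such that $\Lambda=2^a$ exceeds the bound in that lemma.

Suppose there were at least $(a+3)(D+2)$ critical indices $k\ge2$. Selecting every $(a+3)$rd one gives $D+2$ indices, each at least $8\Lambda$ times its predecessor. By (4), the associated numbers $\xi_i=\alpha_{S_i}/s$ satisfy $\xi_1\ge2$ and $\xi_{i+1}\ge\xi_i^\Lambda$. This contradicts Lemma A.4.

Hence $J=O(n^4\log n)$, and (1) and (3) complete the proof. ∎

**Completing the proof of Part 1.** We first show that it suffices to consider continuous payment rules. Given $(q,t)$ and $\rho>1$, draw $r\in[1,\rho]$ with density $1/(r\ln\rho)$ and use the mechanism $(q(rv),t(rv)/r)$. The envelope formula gives $\frac{d}{dr}[u(rv)/r]=t(rv)/r^2$ almost everywhere. The expected payment is thus
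$$t^\rho(v)=\frac1{\ln\rho}\int_1^\rho\frac{t(rv)}{r^2}\,dr=\frac{u(\rho v)/\rho-u(v)}{\ln\rho}.$$
This is continuous because $u$ is Lipschitz. Incentive compatibility makes $t(rv)$ nondecreasing in $r$, so $t^\rho\ge t/\rho$. We may let $\rho\downarrow1$.

Fix a mechanism $M$ with continuous $t$. For a vector $\mu$ and a symmetric matrix $Q$, let
$$V(\mu,Q)=\inf\{R(M,F):\mathbb E_F[v]=\mu,\ \mathbb E_F[vv^\top]\preceq Q\},$$
with $\inf\emptyset=+\infty$. The function $V$ is nonnegative and convex.

It is also lower semicontinuous. Along a convergent sequence of arguments with finite values, near-minimizing distributions have bounded second moments and hence a weak limit point. Uniform integrability preserves the mean in the limit. The expectations of $t$ and of each $(a\cdot v)^2$ can only fall.

Consequently $V$ is the supremum of its affine minorants $b_0+b\cdot\mu-\operatorname{tr}(AQ)$. Since $V$ is nonincreasing in $Q$, each minorant has $A\succeq0$. Evaluating at point masses shows that $\psi(v)=b_0+b\cdot v-v^\top Av$ lies below $t$ on $\mathbb R^n_+$. In particular $b_0\le t(0)=0$.

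Apply Proposition A.1 to $\psi(v)-\varepsilon(1+v^\top v)$ and let $\varepsilon\downarrow0$. For every $F$ in a one-sided set $\mathcal F$, we obtain
$$\inf_{F'\in\mathcal F}R(M,F')\le V(\mathbb E_F[v],\mathbb E_F[vv^\top])\le C\,n\log n\cdot B(F).$$
Take the infimum over $F$ and apply Lemma A.2. ∎

### A.3 Proof of Theorem 1, Part 2

For bounded $n$, a nonzero point mass suffices once $c$ is small. So let $n$ be large. Let $N$ be the largest power of two with $10N\le n$, and put
$$m=\lfloor\log_8N\rfloor,\qquad P=\lfloor(N-1)/(2m)\rfloor .$$
Then $Pm^2=\Omega(n\log n)$. We use $N$ *principal* goods and at most $9N$ *auxiliary* goods. Any remaining goods have value zero.

**Step 1: One block.** Let $e_1,\dots,e_m,f_1,\dots,f_m$ be the standard basis of $\mathbb R^{2m}$. We define a walk that starts at $0$, and we attach a label in $\mathbb R^{2m}$ to each move. The walk has phases $r=1,\dots,m$. Phase $r$ repeats the following cycle $m2^r$ times:

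- For $l=1,\dots,m$, move by $f_l/m$, with label $e_r+2^{-r}f_l$.
- Then move by $\frac1m\big(\sum_{r'\ge r}2^{-r'}e_{r'}-\sum_lf_l\big)$, with label $0$.

The phase ends with one more move, with label $0$, which resets the $e_r$ coordinate to zero.

Denote the positions, moves and labels by $\tilde q_i$, $\tilde d_i$ and $\tilde x_i$, for $i=1,\dots,I$. The number of moves is
$$I=m(m+1)(2^{m+1}-2)+m\le8^m\le N.$$
A move $f_l/m$ has nonnegative inner product with every label. Every other move is orthogonal to its own label and to all later labels. Each cycle of phase $r$ contributes $2^{-r}$ to $\sum_i\tilde d_i\cdot\tilde x_i$. Therefore
$$\tilde d_{i'}\cdot\tilde x_i\ge0\quad(i'\le i),\qquad\sum_i\tilde d_i\cdot\tilde x_i=m^2 .$$

During phase $r$, the $e_{r'}$ coordinate is zero for $r'<r$ and lies in $[0,2^{r+1-r'}]$ for $r'\ge r$. Each $f_l$ coordinate lies in $[0,1/m]$. Hence $\|\tilde q_i\|_1\le5$. Also $\|\tilde x_i\|_1\le2$ and $\tilde q_I=0$.

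**Step 2: $P$ blocks.** The Sylvester–Hadamard matrix of order $N$ has orthogonal rows in $\{\pm1\}^N$, one of which is $\mathbf 1$. Assign $2m$ of the other rows to each block $p=1,\dots,P$, using no row twice. Let $U_p:\mathbb R^{2m}\to\mathbb R^N$ send the basis vectors to the rows of block $p$. Note that $\|U_py\|_\infty\le\|y\|_1$.

Put $J=PI$, $\eta=1/(2J)$ and $q_0=\frac14\mathbf 1$. Write $j(p,i)=(p-1)I+i$, and for $j=j(p,i)$ define
$$x_j=\frac1N\Big(\mathbf 1+\tfrac12U_p\tilde x_i\Big),\qquad q_j=\Big(\tfrac14+j\eta\Big)\mathbf 1+\tfrac1{20}U_p\tilde q_i .$$
Then $q_j\in[0,1]^N$, $|x_j|=1$, and $0\le x_j\le\frac2N\mathbf 1$.

The upgrades are $d_j=\eta\mathbf 1+\frac1{20}U_p\tilde d_i$. Since $\|\tilde d_i\|_1\le10$, each lies in the convex hull of
$$E_p=\{\eta\mathbf 1\pm h:\ h\text{ is a row of block }p\}.$$
By orthogonality, $e\cdot x_j=\eta$ whenever $e\in E_p$ and $j$ is outside block $p$. Within a block,
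$$d_{j(p,i')}\cdot x_{j(p,i)}=\eta+\tfrac1{40}\,\tilde d_{i'}\cdot\tilde x_i.$$
Writing $\gamma_j=d_j\cdot x_j\le1$, we obtain
$$d_k\cdot x_j\ge\eta\quad(k\le j),\qquad\sum_j\gamma_j\ge Pm^2/40.\tag{5}$$

**Step 3: The mechanism.** Let $H$ be a large number, to be chosen after $N$. Put $T_0=0$, and for $j\ge1$ put $T_j=H^j$ and $L_j=T_j-T_{j-1}$. Let $s_j=e^{T_j}$ for $j\ge0$. Note that
$$T_k/L_j\le1/(H-1)\qquad(k<j).\tag{6}$$

Let $Q(\tau)$ interpolate linearly between the points $Q(T_j)=q_j$. For each $\tau\in[0,T_J]$, the seller offers the allocation $Q(\tau)$ of principal goods at price $e^{2\tau}-1$. For the rest of this proof, $v\in\mathbb R^N_+$ denotes the values of the principal goods.

Suppose the buyer chooses $\tau\in[T_{k-1},T_k)$. The right derivative of his utility is nonpositive, so $d_k\cdot v/L_k\le2(t+1)$. Also $s_{k-1}^2\le t+1$. If instead he chooses $\tau=T_J$, then $t+1=s_J^2$. It follows that $t\ge z/3-1$ for every number $z$ such that
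$$z\le s_J^2\qquad\text{and}\qquad z\le\frac{d_k\cdot v}{L_k}+s_{k-1}^2\quad(k=1,\dots,J).\tag{7}$$

**Step 4: Few inequalities imply (7).** Define linear functionals on $\mathbb R^{N+2}$ and points of that space by
$$\ell_k(v,z,w)=d_k\cdot v-L_kz+L_ks_{k-1}^2w,\qquad\zeta_j=(x_j,\ \gamma_j/L_j,\ 1/s_j).$$
The $k$th inequality in (7) says that $\ell_k(v,z,1)\ge0$.

For large $H$ we have $\ell_k(\zeta_j)\ge0$ for all $k,j$. For $k=j$, the first two terms cancel. For $k<j$, this follows from (5) and (6). For $k>j$, we have $\ell_k(\zeta_j)\ge-1-L_k+L_ks_j\ge0$.

Fix a block $p$, with indices $a<j\le b$, where $a=(p-1)I$ and $b=pI$. Let $\mathcal G_p$ consist of the $16m$ functionals
$$g(v,z,w)=e\cdot v-Lz+Ww,\qquad e\in E_p,\quad L\in\{0,T_b\},\quad W\in\{s_a^2,\ T_bs_{b-1}^2\}.$$
Every $\ell_k$ in block $p$ is a convex combination of these. Put $\alpha_p=\sqrt{s_a}$.

*Claim.* For large $H$, if $g\in\mathcal G_p$, $j$ is in block $p$, and $j'$ is in a block $p'\ne p$, then
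$$\alpha_{p'}\,g(\zeta_{j'})\ge\alpha_p\,g(\zeta_j).\tag{8}$$

To prove the claim, note first that $g(\zeta_j)\le2+W/s_j$.

Suppose $p'>p$. Then $\alpha_{p'}\ge\sqrt{s_b}$, and (6) gives $g(\zeta_{j'})\ge\eta-1/(H-1)\ge\eta/2$. So the left side of (8) is at least $\frac\eta2s_{b-1}^{H/2}$. The right side is at most $3T_bs_{b-1}^{5/2}$, which is smaller for large $H$.

Suppose $p'<p$, so that $a\ge1$. For large $H$ we have $s_a\ge\max\{36,2T_b\}$. Using $W\ge s_a^2$ and $s_{j'}\le s_a$,
$$g(\zeta_{j'})\ge\frac W{s_a}-T_b\ge\frac W{2s_a}.$$
Using also $s_j\ge s_a^2$,
$$\alpha_p\,g(\zeta_j)\le\sqrt{s_a}\cdot\frac{3W}{s_a^2}\le\frac W{2s_a}.$$
Since $\alpha_{p'}\ge1$, the claim follows.

Now consider the following system in $v$, $z$, and a vector $y\in\mathbb R^I$ shared by all blocks:
$$y\ge0,\qquad0\le z\le s_J^2,\qquad g(v,z,1)\ge\alpha_p\sum_{i=1}^Iy_i\,g(\zeta_{j(p,i)})\quad\text{for all }p\text{ and }g\in\mathcal G_p.\tag{9}$$
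It has $I+2+16mP\le9N$ inequalities. It implies (7): for $k$ in block $p$, taking a convex combination over $\mathcal G_p$ gives
$$\ell_k(v,z,1)\ge\alpha_p\sum_iy_i\,\ell_k(\zeta_{j(p,i)})\ge0 .$$

**Step 5: Construction of $G$.** Let $X$ take values in $[1,s_J]$, with $\Pr(X\ge s)=1/s$ on that interval. Assign $X$ to step $j$ if $s_{j-1}\le X<s_j$, and assign $X=s_J$ to step $J$. If $X$ is assigned to $j=j(p',i)$, set
$$v=Xx_j,\qquad z=X\gamma_j/L_j,\qquad y_i=X/\alpha_{p'},\qquad y_{i'}=0\ \ (i'\neq i).$$

This point satisfies (9). Indeed, $(v,z,1)=X\zeta_j+(0,0,1-X/s_j)$. So for $g\in\mathcal G_p$,
$$g(v,z,1)\ge X\,g(\zeta_j)\ge\alpha_p\,y_i\,g(\zeta_{j(p,i)}).$$
The last inequality is an identity if $p=p'$, and it follows from (8) otherwise.

For each inequality in (9), introduce an auxiliary good whose value is $\delta$ times the slack in that inequality. In particular, $\delta z$ and the $\delta y_i$ are values of auxiliary goods. The slacks are bounded, so we can choose $\delta>0$ such that every auxiliary value is at most $1/(9N)$. Let $G$ be the joint distribution of all values.

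**Step 6: The guarantees.** Let $F\in\mathcal F^{\le}(G)$. An affine function of the values that vanishes $G$-almost surely has mean zero and variance zero under $F$, so it vanishes $F$-almost surely.

Read $z$ and $y$ from their auxiliary goods. Under $F$, the other auxiliary values then still equal $\delta$ times the corresponding slacks. Since values are nonnegative, (9) holds $F$-almost surely, and hence so does (7).

The variable $X$ has density $1/s^2$ on $[1,s_J)$, so step $j$ contributes at least $\gamma_j$ to $\mathbb E_G[z]$. By Step 3 and (5),
$$R(M,F)\ge\tfrac13\mathbb E_F[z]-1=\tfrac13\mathbb E_G[z]-1\ge\frac{Pm^2}{120}-1=\Omega(n\log n).$$

Under $G$, each principal value is at most $2X/N$, and each auxiliary value is at most $X/(9N)$. Lemma A.1 gives $R^{\rm mon}\le3$. Finally, $R^{\rm mon}>0$ by Part 1. ∎

**Proof of Corollary 1.** Choose a mechanism with continuous payments whose guarantee on $\mathcal F^\le(G)$ exceeds $R^*/2$. By the lower semicontinuity of $V$ in Appendix A.2, its guarantee still exceeds that number when the covariance bound rises by $\varepsilon\,\mathrm{Id}$, for small $\varepsilon$. Enlarging the ambiguity set cannot raise $R^{\rm mon}$, and $R^{\rm mon}$ remains positive by Part 1. ∎

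### A.4 Proof of Theorem 2

**(Part 1)** Fix $F\in\mathcal F$. By Lemma A.2, it suffices to find $F'$ with the same first and second moments such that $R(M,F')\le3(2^n-1)B(F)$ for every mechanism $M$.

Let $\mathcal P$ be the set of distributions on $\mathbb R^n_+$ under which $|v|$ has the same law as under $F$. This set is weakly compact. First and second moments are continuous on it, by uniform integrability.

Let $\mathcal L\subset\mathcal P$ consist of the distributions concentrated on a union of at most $2^n-1$ lines. It is nonempty, since all value can be placed on good 1. It is also closed. Along a subsequence of any convergent sequence in $\mathcal L$, each line either converges or eventually leaves every ball, and the limit distribution is concentrated on the limit lines.

*The moments of $F$ lie in the convex hull of the moments of $\mathcal L$.* Suppose not. That hull is compact, so separation gives $\psi(v)=b\cdot v-v^\top Av$, with $A$ symmetric, such that
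$$\mathbb E_F[\psi]>\max_{F''\in\mathcal L}\mathbb E_{F''}[\psi].\tag{10}$$
The inequality survives small changes in $A$. We may therefore assume that
$$\begin{pmatrix}2A_S&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$$
is nonsingular for every nonempty $S$, because its determinant is a polynomial in $A$ that is nonzero at the identity.

For $s>0$, a maximizer of $\psi$ on $\{v\ge0:|v|=s\}$ with support $S$ satisfies $2A_Sv_S+\lambda\mathbf 1=b_S$ and $\mathbf 1\cdot v_S=s$ for some $\lambda$. It therefore equals $v^S(s)$, where $v^S$ is an affine function of $s$ determined by $S$. For $s=0$, the only feasible point is $v^{\{1\}}(0)=0$.

For each $s$, select the first $S$, in a fixed order, for which $v^S(s)$ is feasible and optimal. Replacing each $v$ by the selected maximizer with the same total gives a distribution in $\mathcal L$ and does not lower $\mathbb E[\psi]$. This contradicts (10).

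Thus some finite mixture $F'$ of members of $\mathcal L$ has the moments of $F$. It remains to bound the revenue from one line.

*Under any member of $\mathcal P$, the types on one line contribute at most $3B(F)$ to revenue.* Write the intersection of the line with $\mathbb R^n_+$ as $v(r)=v^0+rw$. Here $r$ ranges over an interval starting at $0$, and $w\ne0$ is oriented so that $\sum_iw_i\ge0$.

Incentive compatibility makes $a(r)=w\cdot q(v(r))$ nondecreasing, with $a(r)-a(0)\le\|w\|_1$. The envelope formula and $u(v^0)\ge0$ give
$$t(v(r))\le|v^0|+\Big(r\,a(r)-\int_0^ra(r')\,dr'\Big).$$
The first term contributes at most $B(F)$, because every type on the line has $|v|\ge|v^0|$.

The second term is $\|w\|_1$ times the payment of a single-good mechanism with value $r$ and allocation $(a(r)-a(0))/\|w\|_1$. Treating types off the line as having $r=0$, we see that it contributes at most
$$\sup_r\ r\|w\|_1\Pr\big(|v|\ge|v(r)|\big)\le2B(F),$$
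since $r\|w\|_1\le|v^0|+|v(r)|\le2|v(r)|$. Summing over the lines and averaging over the mixture proves Part 1.

**(Part 2)** Let $m=\lfloor n/4\rfloor$. We use $4m$ goods, with values $a_i,b_i,a_i',b_i'$ for $i=1,\dots,m$. Any remaining goods have value zero.

Define $Y_0=1$ and the linear functions $Y_i=a_i+2^{2^{i-1}}b_i$. Consider the equations
$$a_i+b_i=Y_{i-1},\qquad a_i'+b_i'=Y_m,\qquad a_ib_i'=b_ia_i'=0\qquad(i=1,\dots,m).\tag{11}$$
In a nonnegative solution, every $Y_i\ge1$. For each $i$, therefore, either $b_i=b_i'=0$ or $a_i=a_i'=0$. Record these cases as $\sigma_i=0$ and $\sigma_i=1$, respectively. Each $\sigma\in\{0,1\}^m$ determines exactly one solution, and at that solution
$$Y_m=X(\sigma):=2^{\sum_i\sigma_i2^{i-1}}.$$
Let $G$ be the distribution on these $2^m$ solutions with $\Pr(X\ge2^j)=2^{-j}$ for $j=0,\dots,2^m-1$. Then $\mathbb E_G[X]=(2^m+1)/2$.

Every $F\in\mathcal F^=(G)$ satisfies (11) almost surely. The residuals of the linear equations have zero mean square, and the products are nonnegative with mean zero. Moreover, $\mathbb E_F[X]=\mathbb E_G[X]$, because $X=Y_m$ is linear in the values.

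For each $\sigma$, offer at price $X(\sigma)$ the bundle of the $m$ primed goods that type $\sigma$ values positively. Type $\sigma$ obtains utility $(m-1)X(\sigma)\ge0$ from this offer. Every other bundle is worth at most $(m-1)X(\sigma)$ to him and has a positive price. So it is optimal for him to pay $X(\sigma)$, and $R^*\ge2^{m-1}$.

Under $G$, every value is at most $X$. Lemma A.1 gives $R^{\rm mon}\le n$, and Part 1 gives $R^{\rm mon}>0$. ∎

### A.5 Proof of Theorem 3

**Types and menu.** The following is an explicit variant of the layered construction of Hart and Nisan (2019). List the pairs $(r,a)\in\{1,\dots,m^2\}\times\{1,\dots,m\}$ in lexicographic order, with index $j=0,\dots,m^3-1$. Put $s_j=(4m^2)^j$, and define types, allocations and prices by
$$v^j=s_j\Big(1,\frac am\Big),\qquad q^j=\Big(\frac{r+m^2-a^2}{2m^2},\ \frac am\Big),\qquad p^j=\frac{s_j}{2m^2}.$$
If $j'$ corresponds to $(r',a')$, then
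$$v^j\cdot q^{j'}=p^j\,\big(r'+m^2+a^2-(a-a')^2\big).$$

Type $v^j$ thus obtains nonnegative utility from option $j$. Every earlier allocation is worth at least $p^j$ less to him. Every later option costs at least $2s_j\ge|v^j|$. Hence he chooses option $j$ and pays $v^j_1/(2m^2)$.

Let $G$ be the distribution on these types with $\Pr(v_1\ge s_j)=1/s_j$. Then $\mathbb E_G[v_1]\ge\frac34m^3$. Since $v\le v_1(1,1)$ under $G$, Lemma A.1 gives $R^{\rm mon}\le2$.

**Moment functions.** Both coordinates of $v^j$ increase strictly with $j$. For $i=1,2$, choose a smooth $g_i:\mathbb R\to\mathbb R$ whose derivative lies between two positive constants and which satisfies $g_i(v_i^j)=j$ for all $j$. Let $\phi_i\ge1$ be an antiderivative of $g_i$, and define
$$\phi_0(z)=\min_{y\in\mathbb R}\ \{\phi_1(y)+\phi_2(z-y)\}.$$
The minimizer is unique and is characterized by $g_1(y)=g_2(z-y)$. At $z=|v^j|$, it is $v_1^j$. Also $\phi_0'=(g_1^{-1}+g_2^{-1})^{-1}$, so $\phi_0''$ is bounded below by a positive constant.

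Let $\chi\ge0$ be smooth and bounded, with bounded second derivative, and let it vanish exactly at the totals $|v^j|$. For small $\delta>0$, the functions $\phi_1$, $\phi_2$ and $\phi_{12}=\phi_0-\delta\chi$ are convex moment functions. Furthermore,
$$\phi_1(v_1)+\phi_2(v_2)-\phi_{12}(v_1+v_2)\ge0,$$
with equality exactly at the types $v^j$.

The left side has expectation zero under $G$, and hence under every $F\in\mathcal F$. So every such $F$ is concentrated on the types $v^j$. The menu therefore earns
$$\frac{\mathbb E_F[v_1]}{2m^2}=\frac{\mathbb E_G[v_1]}{2m^2}\ge\frac{3m}8.\qquad∎$$
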